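# The Computational Threshold of Hierarchical Learning: Exact Sample Exponents for Gaussian Hierarchical Targets at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dandi, Pesce, Zdeborová and Krzakala introduced Gaussian hierarchical targets and conjectured that efficient learning requires an order-one, low-degree correlation between the label and every hidden layer. We find the sample exponent at which feature learning begins for these targets, at every depth and for general noisy links, when the activations are even and the weights uniform. Under a non-cancellation condition, the threshold is $n=m^2/R^2$. Here $m$ is the width of the first hidden layer, and $R$ is the change in the law of the label when the input variance is multiplied by $1+d^{-1/2}$. An explicit recursion over the layers gives the exponent of $R$. Below the threshold, no estimator of degree $d^{c}$ predicts any function of the hidden features. Above it, a spectral method recovers the first layer, and the whole target if that layer is narrow enough. The threshold is set by correlations that vanish as $d\to\infty$. In particular, there are targets of arbitrarily large compositional information exponent that can be learned from almost linearly many samples.

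---

For a single-index model, one integer determines how much data an efficient algorithm needs. If the link has generative exponent $s\ge2$, low-degree methods succeed at about $d^{s/2}$ samples and fail below that [10]. A theory of deep learning needs a similar rule for compositional functions:

<center><i>How many samples does an efficient learner need before it can extract features from a deep hierarchical target?</i></center>

Dandi et al. [1] proposed a setting for this question, the single- and multi-index Gaussian hierarchical targets (SIGHT and MIGHT). They proved an upper bound for one nonlinear feature and a link of information exponent one. For deeper targets, they predicted that the first layer is learned once the sample size exceeds its number of parameters. For other links, they conjectured that learnability is governed by a *compositional information exponent* (CIE): the lowest degree at which a hidden layer has order-one correlation with the label. This raises a second question:

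<center><i>Which property of a hierarchical target plays the role of the generative exponent?</i></center>

We answer both questions for even activations. The relevant property is the response of the label to a small dilation of the input. It gives a larger threshold than parameter counting for deep targets, and a much smaller one than the CIE suggests for hard links.

## 1 Hierarchical Targets and Summary of Results

### 1.1 The Targets

Fix a depth $L\ge2$, a number of indices $r\ge1$, and exponents $1>\varepsilon_1>\dots>\varepsilon_{L-1}>\varepsilon_L=0$. Put
$$b_\ell=\lfloor d^{\varepsilon_\ell-\varepsilon_{\ell+1}}\rfloor,\qquad m=r\,b_1\cdots b_{L-1}\asymp d^{\varepsilon_1}.$$
Let $x\sim\gamma_d=\mathcal N(0,I_d)$, let $W\in\mathbb R^{m\times d}$ have orthonormal rows, and write $\Pi=W^\top W$. The hidden features are
$$h_1=z=Wx,\qquad h_{\ell+1,j}=\frac1{\sqrt{b_\ell}}\sum_{i=(j-1)b_\ell+1}^{jb_\ell}\bar P_\ell(h_{\ell,i}).\tag{1}$$
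Here $P_\ell$ is a fixed polynomial, and $\bar P_\ell$ is $P_\ell$ shifted and rescaled so that $\bar P_\ell(h_{\ell,i})$ has mean zero and variance one. The top layer $h=h_L\in\mathbb R^r$ has degree $K=\prod_\ell\deg P_\ell$ in $z$.

Given $x$, the label $y\in\mathbb R$ has density $\pi(y\mid h)$ with respect to a probability measure $\nu$. Neither $\pi$ nor $\nu$ depends on $d$. The target is $f^\star(x)=g(h)$, where $g(u)=\int y\,\pi(y\mid u)\,\nu(dy)$.

These are the deep MIGHT functions of [1], with the uniform weights used in the main theorem there, exact standardization, and label noise. SIGHT is the case $L=2$, $r=1$.

### 1.2 The Learners

The learner knows the model except for $W$, and receives $n=\lfloor d^\kappa\rfloor$ independent samples. Our upper bounds hold for every $W$ and use polynomial time.

For lower bounds, $W$ is uniformly random. A predictor has *sample degree at most $D$* if its value at a fresh input $x$ is
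$$F=\sum_{S\subseteq[n],\ |S|\le D}F_S\big((x_i,y_i)_{i\in S},\,x\big),$$
with arbitrary square-integrable functions $F_S$. This class contains all degree-$D$ polynomials of the data, after any preprocessing of the individual samples.

### 1.3 The Results in Brief

- We give an explicit exponent $\kappa_\star$. For $\kappa<\kappa_\star$, predictors of sample degree $d^c$ do no better than a constant on any function of $Wx$. This includes every hidden feature and the target itself.
- For $\kappa>\kappa_\star$ and non-degenerate targets, a covariance matrix reweighted by the label and the input norm recovers $\Pi$. For narrow enough hierarchies, the whole target is learned at the same exponent.
- The lower bound follows from a general criterion for multi-index models with $d^\varepsilon$ indices. It concerns prediction, and so also applies where detecting the signal is easy.
- Parameter counting underestimates the threshold at every depth $L\ge3$. A large CIE, however, does not prevent efficient learning.

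### 1.4 Related Works

**Hierarchical targets —** Three-layer networks learn functions of polynomial features [1–4]. Layer-wise spectral estimators for related models are studied in [5–7], and discrete hierarchies in [8]. These works give upper bounds, or compare with kernels and shallow networks. Bruna [9] uses Edgeworth expansions in a multiscale model to control corrections to an order-one signal. In our setting the corrections are themselves the leading signal.

**Generative exponents —** Sharp exponents are known for a fixed or slowly growing number of indices [10–13]. Their lower bounds go through detection. That route is not tight when $m=d^\varepsilon$: for a SIGHT target with an easy link it gives about $d$ samples, whereas recovery needs $dm$. The use of the input norm to turn a high-order signal into a matrix spike comes from the partial-trace and harmonic estimators of [10, 12].

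**Low-degree estimation —** Schramm and Wein [14] bound low-degree estimation by joint cumulants. Lemma 1 adapts their bound to the sample-degree class (cf. [16]), with a dual argument in the style of [15]. Graph expansions for rotation-invariant tensor problems appear in [17]. We evaluate the cumulants using the orthogonality relations of Collins and Matsumoto [18]. The cancellation involved is a form of the asymptotic multiplicativity of Weingarten functions [19].

## 2 Heuristic Derivation of the Threshold

**a) The signal.** The ratio $\|x\|^2/d$ fluctuates by $d^{-1/2}$. By reweighting its samples, a learner can therefore simulate inputs of variance $1+d^{-1/2}$ at constant cost. Let
$$R_d=\mathrm{TV}\Big(\text{law of $y$ under }x\sim\mathcal N\big(0,(1+d^{-1/2})I_d\big),\ \ \text{law of $y$ under }x\sim\gamma_d\Big).$$
The derivative of the label's law in the variance is about $\sqrt d\,R_d$, shared equally among $m$ directions. A reweighted covariance thus has $m$ spikes of size $\sqrt d\,R_d/m$, against noise of size $\sqrt{d/n}$. The spikes emerge at $n=m^2/R_d^2$.

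**b) Propagation through depth.** Suppose the even moments at layer $\ell$ move by $u_\ell$. At the next layer the variance moves by $u_\ell$ and the mean by $\sqrt{b_\ell}\,u_\ell$. An even activation sees the square of the mean, so
$$u_1=d^{-1/2},\qquad u_{\ell+1}\asymp u_\ell+b_\ell u_\ell^2 .$$

**c) Passage through the link.** Suppose the link sees only $\mathrm{He}_k(h)$, and write $b=b_{L-1}$. Each factor of the mean shift accounts for one Hermite degree, at cost $\sqrt b\,u_{L-1}$. The feature $h$ also has skewness of order $b^{-1/2}$, and each factor of it accounts for three degrees. The response $R_d$ is the largest product that accounts for all $k$ degrees.

The main work is to prove that no low-degree method improves on this calculation.

## 3 Main Theorems

We write $G$ for a standard Gaussian variable or vector and $\mathrm{He}_k$ for the monic Hermite polynomials, with multi-index notation.

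**Assumption 1.** Each $P_\ell$ is even, with $\mathbb EP_\ell(G)=0$, $\mathbb EP_\ell(G)^2=1$ and $\mathbb E[P_\ell(G)\mathrm{He}_2(G)]>0$.

**Assumption 2.** We have $0<c_0\le\pi(y\mid u)\le\bar\pi(y)$, with $\int(\bar\pi^2+y^2\bar\pi)\,d\nu<\infty$. The density $\pi$ is symmetric in the coordinates of $u$, and $g$ is not almost everywhere constant.

No smoothness is required. The bounds on $\pi$ hold for binary labels with random flips. They also hold for $y=g(h)+\mathcal N(0,\sigma^2)$ with bounded measurable $g$: take $\nu(dy)\propto e^{-(|y|+\|g\|_\infty)^2/2\sigma^2}dy$.

**The exponent.** Define
$$\omega_1=1-\varepsilon_1,\qquad\omega_{\ell+1}=\min\{\omega_\ell+\varepsilon_\ell-\varepsilon_{\ell+1},\ 2\omega_\ell+\varepsilon_{\ell+1}\}.\tag{2}$$
Put $\bar\omega=\omega_{L-1}$, $\bar\varepsilon=\varepsilon_{L-1}$ and $\langle j\rangle=j-2\lfloor j/3\rfloor$. For $0\ne k\in\mathbb N^r$, let
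$$\rho(k)=\min_t\Big\{\bar\omega\,|t|+\bar\varepsilon\sum_{a=1}^r\langle k_a-t_a\rangle\Big\}.\tag{3}$$
The minimum is over nonzero $t\in\mathbb N^r$ with $t\le k$ and with $t_a\ge1$ whenever $k_a\in\{1,2\}$. Note that $\rho(k)\to\infty$ as $|k|\to\infty$. Finally, set
$$\zeta_k(y)=\mathbb E[\pi(y\mid G)\mathrm{He}_k(G)],\qquad \rho=\min_{k\ne0,\ \zeta_k\ne0}\rho(k),\qquad\boxed{\kappa_\star=2\varepsilon_1+\rho.}$$

**Non-degeneracy.** Let $\mathcal M$ be the finite set of $k$ attaining the last minimum. Lemma 3 defines constants $c_k$, polynomial in the Hermite coefficients of the $P_\ell$ and positive when those coefficients are nonnegative. We call the target *non-degenerate* if
$$Z=\sum_{k\in\mathcal M}\frac{c_k}{k!}\,\zeta_k\ne0\quad\text{in }L^2(\nu).$$
Suppose that the $\zeta_k$, $k\in\mathcal M$, lie in an open half-space, which is automatic if $|\mathcal M|=1$. Then the target is non-degenerate for all activations with nonnegative Hermite coefficients. By analyticity, it is also non-degenerate for almost all activations of any given degrees.

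**The estimator.** Let $\Lambda_\delta(x)$ be the density of $\mathcal N(0,(1+\delta)I_d)$ with respect to $\gamma_d$. It depends only on $\|x\|$. Define
$$w(x)=\sqrt d\int_0^{d^{-1/2}}\frac{\Lambda_\delta(x)}{2(1+\delta)^2}\,d\delta,\qquad\widehat M=\frac1n\sum_{i=1}^n\operatorname{sign}(Z(y_i))\,w(x_i)\,x_ix_i^\top .\tag{4}$$
Let $\widehat\Pi$ project onto the top $m$ eigenvectors of $\widehat M$.

For the last part of the theorem, put $v_\beta=(\mathbb E[g(G)\mathrm{He}_{\beta+e_a}(G)])_{a\le r}$ for $\beta\in\mathbb N^r$. Let $U$ be the span of these vectors, and let $\bar s$ be the least integer such that those with $|\beta|<\bar s$ span $U$. For $r=1$, $\bar s$ is the information exponent of $g$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n=\lfloor d^\kappa\rfloor$.*

*(i) If $\kappa<\kappa_\star$, there is $c>0$ such that*
$$\mathbb E\big(F-f(Wx)\big)^2\ge1-o(1),\tag{5}$$
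*uniformly over predictors $F$ of sample degree at most $d^c$ and functions $f\in L^2(\gamma_m)$ of mean zero and variance one.*

*(ii) If the target is non-degenerate, then $m^2/R_d^2\asymp d^{\kappa_\star}$. Moreover, $\|\widehat\Pi-\Pi\|_{\rm op}\to0$ in probability whenever $\kappa>\kappa_\star$.*

*(iii) If the target is non-degenerate and $\kappa>\max\{\kappa_\star,\bar sK\varepsilon_1\}$, a polynomial-time algorithm returns $\hat f$ with $\|\hat f-f^\star\|_{L^2(\gamma_d)}\to0$ in probability.*

Taking $f(z)=(\|z\|^2-m)/\sqrt{2m}$ in (i) shows that low-degree estimators of $\Pi$ have mean squared Frobenius error at least $(1-o(1))m$. Thus (i) and (ii) locate the first dimension reduction for all widths and depths. When $\bar sK\varepsilon_1\le\kappa_\star$, the transition is all-or-nothing: nothing can be predicted below $\kappa_\star$, and the whole target is learned above it.

Part (i) comes from a statement that does not involve the tree structure.

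**Theorem 2.** *Let $m=O(d^\varepsilon)$ with $0<\varepsilon<1$. Suppose $y$ has density $p(y\mid Wx)$ with respect to $\nu$, where $p\ge c_0$ and $\|p\|_{L^2(\gamma_m\otimes\nu)}\le C_0$. Put $p_\alpha(y)=\mathbb E[p(y\mid z)\mathrm{He}_\alpha(z)]$. Fix $\xi,A>0$, and define*
$$\eta=\max_{i\le m}\ \sum_{\alpha\in\mathbb N^m,\ \alpha_i\ge1}d^{-(1/4-\xi)|\alpha|}\,\frac{\|p_\alpha\|_{L^2(\nu)}}{\alpha!}.$$
*There is $c>0$ such that, if $n\le\min\{\eta^{-2},d^A\}$, then (5) holds for all $F$ of sample degree at most $d^c$ and all standardized $f$ that are even in each coordinate. If $p$ is even in each coordinate, it holds for all standardized $f$.*

**Proof sketch —** Complete proofs are in Appendix A.

1. **Prediction reduces to cumulants.** The noise floor $c_0$ bounds the best low-degree correlation by joint cumulants of $f(Wx)$ and the likelihood, taken over the random rotation.
2. **Disconnected diagrams cancel.** These cumulants are sums over contractions of Hermite tensors. Each additional connected component gains at most a factor $m$ and costs a factor $d$. A spanning-tree bound then charges $\eta$ to each sample.
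3. **One recursion controls both bounds.** The quantity $m\eta$ measures the response of the label to shifts of the hidden coordinates. It obeys the same recursion over the layers as $R_d$.
4. **The remaining layers.** Once $\Pi$ is known, flattenings of low-order Hermite tensors in dimension $m$ generate the top features.

## 4 Consequences for the Conjecture on Hierarchical Learning

In this section the activations have nonnegative Hermite coefficients.

**Corollary 1 (easy links).** *Let $r=1$ and $\zeta_1\ne0$. The target is non-degenerate and $\kappa_\star=2\varepsilon_1+\bar\omega$. This equals $1+\varepsilon_1$ for $L=2$ and $\min\{1+2\varepsilon_1-\varepsilon_2,\ 2+\varepsilon_2\}$ for $L=3$. For all $L\ge3$,*
$$1+\varepsilon_1<\kappa_\star\le1+2\varepsilon_1-\varepsilon_{L-1}.$$

*Proof.* The only minimizer is $k=1$. By (2), $\omega_\ell$ is strictly increasing and at most $1-\varepsilon_\ell$. ∎

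The exponent $1+\varepsilon_1$ proved in [1] for the first layer of a SIGHT target is therefore optimal. Its predicted extension to deeper targets cannot be attained by low-degree methods.

**Corollary 2 (hard links).** *Let $r=1$ and $\zeta_1=\dots=\zeta_{s-1}=0$, and let $\zeta_s,\zeta_{s+1},\zeta_{s+2}$ lie in an open half-space. The target is non-degenerate and*
$$\kappa_\star=2\varepsilon_1+\min_{1\le t\le s}\Big\{t\,\bar\omega+\bar\varepsilon\Big\lceil\frac{s-t}3\Big\rceil\Big\}.$$

*Proof.* We have $\langle j\rangle\ge\lceil j/3\rceil$, with equality when $3$ divides $j$. For $t\le s$, the minimum of $\langle k-t\rangle$ over $k\ge s$ is thus $\lceil(s-t)/3\rceil$, and all its minimizers satisfy $k\le s+2$. Values $t>s$ are worse than $t=s$. ∎

For $L=2$ and $\varepsilon_1\le1/2$, this gives $\kappa_\star=1+\varepsilon_1\lceil(s+2)/3\rceil$. For $L=2$ and $s\ge3$, the dependence on width is not monotone. The exponent tends to $1$ as $\varepsilon_1\to0$, equals $s/4+3/2$ at $\varepsilon_1=3/4$, and tends to $2$ as $\varepsilon_1\to1$.

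Still for $L=2$, the choices $t=1$ and $t=s$ show that $\kappa_\star\le s/4+2$ at every width. For $s>8$, recovering the hidden subspace therefore takes fewer samples than the $d^{s/2}$ needed for a single-index model with the same link.

**Corollary 3 (a small CIE is not necessary).** *For every depth $L$, integer $s\ge1$ and $\delta>0$, there is a target with the following properties. Its top layer has CIE equal to $s$. For all bounded $T$ and all polynomials $Q$ of degree less than $s$, $\operatorname{Cov}(T(y),Q(h))\to0$. It is nevertheless learned to vanishing error in polynomial time from $d^{1+\delta}$ samples.*

*Proof.* Take $y=\pm1$ and $|g|\le1/2$, where the Hermite coefficients of $g$ vanish in degrees below $s$ and are positive in degrees $s,s+1,s+2$. Such a $g$ exists because the Hermite polynomials are linearly independent on $[-1,1]$. The first two properties follow because $h$ converges to $G$ in total variation and in moments (Lemmas 3 and 4). Corollary 2 gives $\kappa_\star\le1+(s+2)\varepsilon_1$. Take $\varepsilon_1$ small and apply Theorem 1(iii). ∎

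## 5 An Illustration: Parity of Nonlinear Features

Parity is the example of a hard target suggested in [1]. Let $y=\operatorname{sign}(h_{L,1}\cdots h_{L,r})$, flipped with a fixed probability in $(0,1/2)$.

**Corollary 4.** *For activations with nonnegative Hermite coefficients and $\bar\omega\ne\bar\varepsilon$, parity is non-degenerate and $\kappa_\star=2\varepsilon_1+\bar\omega+(r-1)\min\{\bar\omega,\bar\varepsilon\}$. For $L=2$ this is*
$$\kappa_\star=1+\varepsilon_1+(r-1)\min\{\varepsilon_1,1-\varepsilon_1\}.$$

*Proof.* For $k\neq0$, we have $\zeta_k\ne0$ exactly when every $k_a$ is odd. In (3), a coordinate with $t_a\ge1$ costs at least $\bar\omega$, with equality only for $k_a=1$. A coordinate with $t_a=0$ costs at least $\bar\varepsilon$, with equality only for $k_a=3$. The minimizers are permutations of one multi-index, so they share the same $\zeta_k$. ∎

Ordinary gradient steps can attain this exponent for the first layer. Take $L=2$, $P_1=\mathrm{He}_2/\sqrt2$, odd $r$ and $\varepsilon_1<1/2$. Then
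$$\mathbb E[\operatorname{sign}(h_{2,1})\mathrm{He}_2(z_1)]=\sqrt{2/b_1}\;\mathbb E|h_{2,1}|,\qquad -\mathbb E\operatorname{sign}(h_{2,1})\asymp b_1^{-1/2},$$
where the second estimate is the skewness term in Lemma 4. Hence $\mathbb E[y\,xx^\top]=aI+\lambda\Pi$ with $|a|\asymp\lambda\asymp m^{-r/2}$.

For $\kappa>1+r\varepsilon_1$, the bound (10) below shows that the empirical matrix is within $o(\lambda)$ of this mean. Consider gradient descent on the correlation loss $-\frac1n\sum_iy_i\langle u,x_i\rangle^2$, renormalizing $u$ after each step. This is a shifted power iteration. With a random start and a step size equal to a small multiple of $1/\lambda$, it aligns $u$ with the row space of $W$ in $O(\log d)$ steps.

**Conclusion —** Feature learning in these targets begins at $m^2/R_d^2$ samples. Replacing the hidden features by their Gaussian limits discards the correlations that determine this threshold.

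The result has four limitations. The lower bound concerns low sample degree, the usual proxy for efficient computation. The matching upper bound requires non-degeneracy and is spectral, so it makes no claim about joint backpropagation. When $\bar sK\varepsilon_1>\kappa_\star$, later layers may need more samples than the first. Finally, activations with an odd part single out the direction $W^\top\mathbf 1$, and signed weights can cancel the response to dilation. The exact exponents in those two cases remain open.

## A Proofs of the Main Theorems

The $j$-th chaos is the span of the $\mathrm{He}_\alpha$ with $|\alpha|=j$. We identify it isometrically with the symmetric tensors of order $j$. We use the product and diagram formulas for Hermite polynomials, and the dimension-free equivalence of $L^p$ norms on polynomials of bounded degree [23]. If $u$ has chaos tensors $T_j$ and $W,W'$ have orthonormal rows, Mehler's formula reads
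$$\mathbb E_x\langle u(Wx),u(W'x)\rangle=\sum_j\big\langle T_j,(WW'^\top)^{\otimes j}T_j\big\rangle.\tag{6}$$

### A.1 From Prediction to Cumulants

For bounded random elements of Hilbert spaces, define
$$\operatorname{cum}(U_0,\dots,U_t)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{B\in\mathcal P}\mathbb E\bigotimes_{v\in B}U_v .$$
The sum is over set partitions of $\{0,\dots,t\}$, and tensor factors are returned to their original order.

Let $\mathsf Q=\gamma_d\otimes\nu$. Write $\theta_W(x,y)=p(y\mid Wx)\in L^2(\mathsf Q)$ and $f_W(x)=f(Wx)\in L^2(\gamma_d)$. Put $\mathcal K_t=\operatorname{cum}(f_W,\theta_W,\dots,\theta_W)$, with $t$ copies of $\theta_W$. We regard a predictor as an $L^2(\gamma_d)$-valued function of the data.

**Lemma 1.** *If $F$ has sample degree at most $D$, then*
$$|\mathbb E\langle F,f_W\rangle|^2\le\Gamma\cdot\mathbb E\|F\|^2,\qquad\Gamma=\sum_{t=0}^D\frac{(n/c_0)^t}{t!}\|\mathcal K_t\|^2 .$$

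*Proof.* Separating the block that contains $f_W$ in the moment–cumulant formula gives
$$\mathbb E[f_W\otimes\theta_W^{\otimes n}]=\sum_{S\subseteq[n]}\mathcal K_{|S|}\otimes\mathbb E\big[\theta_W^{\otimes S^c}\big].$$
Pair this identity with $F$ under $\mathsf Q^n$. If $A_S^W$ is the conditional expectation of $F$ given $W$ and the samples in $S$, we obtain
$$\mathbb E\langle F,f_W\rangle=\sum_S\mathbb E_W\big\langle A_S^W,\mathcal K_{|S|}\big\rangle_{\mathsf Q^S}.$$

Let $F=\sum_SF_S^W$ be the Hoeffding decomposition under the product law of the data given $W$. Then $F_S^W=0$ for $|S|>D$. Also, $A_S^W-F_S^W$ is a sum of functions that each omit a sample of $S$.

Since $\int\theta_W\,d\mathsf Q=1$ is deterministic, $\mathcal K_{|S|}$ integrates to zero in each sample argument. We may therefore replace $A_S^W$ by $F_S^W$ in the last display.

Finally, orthogonality of the decomposition and $\theta_W\ge c_0$ give
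$$\sum_Sc_0^{|S|}\,\mathbb E_W\|F_S^W\|_{\mathsf Q^S}^2\le\mathbb E\|F\|^2 .$$
Apply Cauchy–Schwarz and $\binom nt\le n^t/t!$. ∎

### A.2 Cumulants of Randomly Rotated Tensors

Let $T$ be a symmetric tensor of order $k$ on $\mathbb R^m\subset\mathbb R^d$, with entries in a Hilbert space. Define
$$|T|_1=\sum_{i_1,\dots,i_k}\|T_{i_1\dots i_k}\|,\qquad|T|_{\rm row}=\max_{i_1}\sum_{i_2,\dots,i_k}\|T_{i_1\dots i_k}\|.$$
Let $O$ be Haar distributed on the orthogonal group of $\mathbb R^d$, and write $O\cdot T=O^{\otimes k}T$.

**Lemma 2.** *Let $T_0,\dots,T_t$ have positive orders with sum $N$, where $4Nm\le d$. Then*
$$\|\operatorname{cum}(O\cdot T_0,\dots,O\cdot T_t)\|\le2\Big(\frac{N^2}d\Big)^{N/4}|T_0|_1\prod_{v=1}^t|T_v|_{\rm row}.$$

*Proof.* Call the tensors *vertices* and their index positions *legs*, and fix an ordering of the legs. Moments with an odd number of legs vanish, so we may assume $N=2q$.

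*Step 1: moments.* For a pairing $\sigma$ of a set of legs, let $\Delta_\sigma$ be the product of Kronecker deltas along its pairs. Let $o_1,\dots,o_d$ be the rows of $O$. Let $E_\sigma$ be the expected tensor product obtained by putting the same row on both legs of each pair, with distinct rows for distinct pairs.

Invariant tensors are spanned by the $\Delta_\sigma$. Evaluating at an index that is constant on the pairs of $\sigma$ and distinct across them identifies the coefficients:
$$\mathbb E[O\cdot T]=\sum_\sigma\langle T,E_\sigma\rangle\Delta_\sigma\quad\text{for every tensor }T.$$
It follows that $\mathbb E\bigotimes_lo_{i_l}$ is the sum of $E_\sigma$ over the pairings on whose pairs the index $i$ is constant.

Let $b$ be the largest leg, with $\{a,b\}\in\sigma$. Insert $\sum_jo_j\otimes o_j=I$ on these two legs, keeping distinct rows on the other pairs. This gives the orthogonality relation of [18]:
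$$E_\sigma=\frac1d\,\Delta_{\{a,b\}}\otimes E_{\sigma\setminus\{a,b\}}-\frac1d\sum_{c\notin\{a,b\}}E_{(b\,c)\sigma}.\tag{7}$$
Here $(b\,c)\sigma$ is $\sigma$ with the legs $b$ and $c$ exchanged.

Iterating (7) produces *walks*. Each step either removes the pair containing the largest remaining leg, or exchanges that leg with a remaining leg outside its pair. The removed pairs form a final pairing $\tau$. From a given $\sigma$, there are at most $2^{q+R}N^R$ walks with $R$ exchanges. The iteration therefore converges absolutely, and
$$\mathbb E\bigotimes_vO\cdot T_v=\sum_{\sigma,\ \text{walk}}(-1)^Rd^{-q-R}\Big\langle\bigotimes_vT_v,\Delta_\tau\Big\rangle\Delta_\sigma .\tag{8}$$
The same formula holds for every subset of the vertices.

*Step 2: cumulants.* Join two vertices if a pair of $\sigma$ or an exchange connects their legs. A term of (8) restricts to a term on each connected component. Conversely, terms on the components interleave in exactly one way, because the component holding the largest remaining leg moves next. The weights multiply across components. By Möbius inversion, the cumulant is the sum of the connected terms of (8).

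Consider a connected term with $R$ exchanges. If a set of vertices is crossed neither by a pair of $\tau$ nor by an exchange, undoing the exchanges shows that it is not crossed by $\sigma$ either. The graph formed by $\tau$ and the exchanges is thus connected. Hence the graph formed by $\tau$ alone has at most $R+1$ components.

*Step 3: contractions.* In each component of $\tau$, choose a rooted spanning tree, using vertex $0$ as the root of its component. Replace all entries by their norms, and drop the index constraints of non-tree edges. Summing from the leaves bounds the component by $|T_{\rm root}|_1$ times the row norms of its other vertices. Since $|T|_1\le m|T|_{\rm row}$,
$$\Big\|\Big\langle\bigotimes_vT_v,\Delta_\tau\Big\rangle\Big\|\le m^RB,\qquad B=|T_0|_1\prod_{v\ge1}|T_v|_{\rm row}.$$
There are at most $q^q$ pairings $\sigma$, and $\|\Delta_\sigma\|=d^{q/2}$. The cumulant therefore has norm at most
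$$q^q\,2^q\,d^{-q/2}B\sum_{R\ge0}\Big(\frac{2Nm}d\Big)^R\le2\Big(\frac{N^2}d\Big)^{N/4}B.\qquad∎$$

### A.3 Proof of Theorem 2

We prove $\Gamma=o(1)$ uniformly over coordinatewise even $f$ with mean zero and $\|f\|\le1$. Lemma 1 then gives (5). If $p$ is even, the joint law of $W$ and the data is invariant under sign changes of the rows of $W$. In that case $\mathbb E\langle F,f_W\rangle$ is unchanged when $f$ is averaged over signs, so general $f$ are covered too.

Let $D=\lfloor d^c\rfloor$, $J=\lceil C_1D\rceil$ and $\bar N=(D+1)J$, where the constant $C_1$ is chosen below. Take $c$ small enough that $\bar N=o(d^\xi)$, $\bar N^3m=o(d)$ and $J=o(d^{1/4})$. Let $\mathcal K_t'$ be $\mathcal K_t$ with all arguments truncated to chaos orders at most $J$.

*Low orders.* The order-$k$ tensor $T_k$ of $p$ has entry $p_\alpha/\sqrt{k!}$ at each of the $k!/\alpha!$ indices of type $\alpha$. Hence
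$$|T_k|_{\rm row}\le\sqrt{k!}\;d^{(1/4-\xi)k}\,\eta .$$
The order-$k$ tensor of $f$ is supported on indices in which every value appears an even number of times. There are at most $(km)^{k/2}$ such indices, so its $|\cdot|_1$ norm is at most $(km)^{k/4}$.

Order-zero components of $\theta_W$ are deterministic and contribute nothing. By multilinearity and Lemma 2,
$$\|\mathcal K_t'\|\le2\sum_{k\ge2}\Big(\frac{\bar N^3m}d\Big)^{k/4}\cdot\Big(\eta\sum_{k\ge1}(\bar Nd^{-\xi})^k\Big)^t .$$
Both series are $o(1)$, and $n\eta^2\le1$. Therefore $\sum_{t\le D}(n/c_0)^t\|\mathcal K_t'\|^2/t!=o(1)$.

*High orders.* Let $W'$ be an independent copy of $W$, and put $c'=(1-\varepsilon)/4$. For unit vectors $u,v$, we have $\mathbb P(|u^\top WW'^\top v|>a)\le2e^{-da^2/2}$. A union bound over two $1/4$-nets of size $9^m$ gives
$$\mathbb P\big(\|WW'^\top\|_{\rm op}>d^{-c'}\big)\le e^{-\sqrt d},\qquad\text{and so}\qquad\mathbb E\|WW'^\top\|_{\rm op}^J\le2d^{-c'J}.$$

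By telescoping, $\mathcal K_t-\mathcal K_t'$ is a sum of $t+1$ cumulants, each with one argument supported on orders above $J$. Expand these cumulants into moments. For each cumulant, the absolute values of the coefficients sum to at most $(t+1)^{t+1}$. Also,
$$\Big\|\mathbb E\bigotimes_vU_v(W)\Big\|^2=\mathbb E\prod_v\langle U_v(W),U_v(W')\rangle .$$
Apply (6) to the high-order argument and Cauchy–Schwarz to the others. This yields
$$\|\mathcal K_t-\mathcal K_t'\|\le2(t+1)^{t+2}C_0^{t}\,d^{-c'J/2}.$$
Since $t\le D$ and $n\le d^A$, a sufficiently large $C_1$ makes the contribution to $\Gamma$ vanish. ∎

### A.4 Propagation of a Perturbation Through the Layers

For a polynomial $\Phi(z)$, we consider two perturbations.

- **Shift.** Let $\Delta\Phi=\mathbb E\Phi(z+\mu)-\mathbb E\Phi(z)$, viewed as a polynomial in $\mu\in\mathbb R^m$. We use the submultiplicative norm $\|\sum a_\alpha\mu^\alpha\|=\sum|a_\alpha|d^{-|\alpha|/4}$. Thus
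$$\|\Delta\Phi\|=\sum_{\alpha\ne0}d^{-|\alpha|/4}\,\frac{|\mathbb E[\Phi\,\mathrm{He}_\alpha]|}{\alpha!}.$$
- **Dilation.** Let $\Delta\Phi=\mathbb E\Phi(\sqrt{1+d^{-1/2}}\,z)-\mathbb E\Phi(z)$, with the absolute value as norm.

Under either perturbation, the features within a layer remain independent.

**Lemma 3.** *The moments of each $h_{\ell,i}$ converge to those of $G$. For $0\ne k\in\mathbb N^r$, the shift satisfies $\|\Delta\mathrm{He}_k(h)\|=O(d^{-\rho(k)/2})$. For the dilation, the limit*
$$c_k=\lim_{d\to\infty}d^{\rho(k)/2}\,\Delta\mathrm{He}_k(h)$$
*exists. It is a polynomial in the Hermite coefficients of the $P_\ell$, and is positive when they are nonnegative.*

*Proof.* Put $u_\ell=d^{-(\omega_\ell+\varepsilon_\ell)/2}$. Then $u_1=d^{-1/2}$, $\sqrt{b_\ell}\,u_\ell\to0$, and $u_{\ell+1}\sim\max\{u_\ell,b_\ell u_\ell^2\}$.

We show by induction on $\ell\le L-1$ that the moments converge, and that every fixed even polynomial $Q$ satisfies $\|\Delta Q(h_{\ell,i})\|=O(u_\ell)$. For the dilation, we also show
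$$u_\ell^{-1}\Delta Q(h_{\ell,i})\to\mathbb E\big[Q(G)\,(A_\ell\mathrm{He}_2(G)+B_\ell\mathrm{He}_4(G))\big].$$
At $\ell=1$, $\Delta\mathrm{He}_{2j}(z_i)$ equals $\mu_i^{2j}$ for the shift and $(2j-1)!!\,d^{-j/2}$ for the dilation. The claims hold with $A_1=1/2$ and $B_1=0$.

*Cumulants of the next layer.* Assume the claims at level $\ell$, and drop this subscript. Convergence of moments gives $\bar P\to P$ coefficientwise. The $j$-th cumulant of $X_i=\bar P(h_{\ell,i})$ therefore tends to the $j$-th cumulant $s_j$ of $P(G)$.

Powers of $X_i$ are even polynomials in $h_{\ell,i}$, and cumulants are polynomials in moments. So the perturbation changes the $j$-th cumulant of $X_i$ by $O(u)$. For the dilation, the change is $(s_j'+o(1))u$, where
$$s_j'=\operatorname{cum}\big(\underbrace{P(G),\dots,P(G)}_{j},\ A\,\mathrm{He}_2(G)+B\,\mathrm{He}_4(G)\big).$$

Let $H=b^{-1/2}\sum_iX_i$. The generating function $e^{vH-v^2/2}$ expresses $\mathbb E\,\mathrm{He}_k(H)$, for an integer $k$, as a sum over set partitions of $[k]$. A block of size $j$ contributes the $j$-th cumulant of $H$, minus one if $j=2$.

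Split this contribution in two. The *static* part is zero for $j\le2$ and equals $b^{1-j/2}(s_j+o(1))$ for $j\ge3$. The *perturbed* part has norm $O(b^{1-j/2}u)$. A term with $t$ perturbed and $q$ static blocks has $t+3q\le k$ and norm
$$O\big((\sqrt b\,u)^t\;b^{-(k-t-2q)/2}\big).\tag{9}$$
For the dilation, the term divided by this scale converges to the corresponding product of the $s_j$ and $s_j'$.

The terms with $t=0$ tend to zero for $k\ge1$, which proves convergence of moments at level $\ell+1$. The terms with $t\ge1$ sum to $\Delta\mathrm{He}_k(H)$.

*Hidden layers.* Let $k$ be even. By (9), all terms with $t\geq1$ are $o(u+bu^2)$, except those with $(k,t,q)=(2,1,0)$, $(2,2,0)$ or $(4,1,1)$. These have orders $u$, $bu^2$ and $u$, respectively. This completes the induction, with
$$2A_{\ell+1}=a\,s_2'+a'(s_1')^2,\qquad6B_{\ell+1}=a\,s_1's_3 .$$
Here $a=\lim u_\ell/u_{\ell+1}$ and $a'=\lim b_\ell u_\ell^2/u_{\ell+1}$ belong to $\{0,1\}$ and are not both zero.

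*Top layer.* Now $b\sim d^{\bar\varepsilon}$ and $\sqrt b\,u\sim d^{-\bar\omega/2}$. Multiply the expansions of the $r$ independent coordinates. For given $t_a$, the largest terms have $q_a=\lfloor(k_a-t_a)/3\rfloor$. Such partitions exist unless $t_a=0$ and $k_a\in\{1,2\}$. Thus (9) gives the exponent (3), and $c_k$ is a nonempty sum of products of the $s_j$ ($j\ge3$) and $s_j'$ ($j\ge1$).

*Positivity.* By the diagram formula, a joint cumulant of Hermite polynomials in $G$ counts connected pairings. It is nonnegative, and it is positive for two or more copies of $\mathrm{He}_2$. If the activations have nonnegative coefficients, induction gives $A_\ell>0$, $B_\ell\ge0$, $s_j>0$ for $j\ge3$, and $s_j'>0$. Hence $c_k>0$. ∎

### A.5 An Edgeworth Expansion for Measurable Links

**Lemma 4.** *Fix $k_0$ and $A$. For every sufficiently large fixed $J$, uniformly over $|\alpha|\le k_0$ and measurable $|\varphi|\le1$,*
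$$\mathbb E[\varphi(h)\mathrm{He}_\alpha(z)]=\sum_{|k|\le J}\frac{\mathbb E[\varphi(G)\mathrm{He}_k(G)]}{k!}\,\mathbb E[\mathrm{He}_k(h)\mathrm{He}_\alpha(z)]+O(d^{-A}).$$
*In particular, $h\to G$ in total variation.*

*Proof.* Write $b=b_{L-1}$. Each coordinate of $h$ is a normalized sum of $b$ copies of $X=\bar P_{L-1}(h_{L-1,1})$, which depend on disjoint sets of coordinates of $z$. Let $\phi$ be the characteristic function of $X$.

Kosov [20] proves that a Gaussian polynomial of degree at most $K$ and variance one has a density $\varrho$ with $\|\varrho(\cdot+a)-\varrho\|_1\le C_K|a|^{1/K}$. Hence $|\phi(v)|\le C|v|^{-1/K}$. Near zero, $|\phi(v)|\le1-v^2/4$. On compact sets away from zero, $|\phi|$ is bounded away from one, because $X$ converges in law to $P_{L-1}(G)$, which has a density. Together, for some $c>0$ and all large $d$,
$$|\phi(v)|\le(1+v^2)^{-c}\quad\text{for all }v.$$

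For $v\in\mathbb R^r$, let $\chi(v)=\mathbb E[e^{i\langle v,h\rangle}\mathrm{He}_\alpha(z)]$. This factorizes over the $rb$ summands, at most $k_0$ of which meet the support of $\alpha$. Therefore $|\chi(v)|\le C(1+|v|^2/b)^{-cb/2}$. The $L^2$ norm of $\chi$ on $\{|v|>b^{1/12}\}$ is thus smaller than any power of $1/d$.

On $\{|v|\le b^{1/12}\}$, write $\Xi(v)=e^{|v|^2/2}\chi(v)$ as a product of $rb$ factors. A summand not meeting $\alpha$ contributes $\psi(v_a/\sqrt b)$, where $\psi(s)=e^{s^2/2}\phi(s)=1+O(|s|^3)$. Any subproduct of the factors is bounded.

The $j$-th derivatives of these factors, summed over the choice of factor, are
$$O(|v|^2b^{-1/2})\ \ (j=1),\qquad O(|v|b^{-1/2})\ \ (j=2),\qquad O(b^{1-j/2})\ \ (j\ge3).$$
The remaining factors have $j$-th derivatives $O(b^{-j/2})$. All these bounds are $O(b^{-j/6})$. By the Leibniz rule, the derivatives of $\Xi$ of order $J+1$ are $O(b^{-(J+1)/6})$.

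Taylor's theorem now gives $\|\chi-\chi_J\|_{L^2(\mathbb R^r)}=O(b^{-J/6})$, where
$$\chi_J(v)=e^{-|v|^2/2}\sum_{|k|\le J}\frac{(iv)^k}{k!}\,\mathbb E[\mathrm{He}_k(h)\mathrm{He}_\alpha(z)].$$
The functions $\chi$ and $\chi_J$ are the Fourier transforms of the two signed measures compared in the lemma. By Plancherel and Cauchy–Schwarz, their densities differ by $O(b^{r/2-J/6})$ in $L^1$ on the ball of radius $b$. Outside this ball both measures have superpolynomially small mass, since all their moments are bounded. Take $J$ large.

The last claim follows from the case $\alpha=0$ and Lemma 3. ∎

We apply the lemma to $\varphi=\pi(y\mid\cdot)/\bar\pi(y)$. With $p(y\mid z)=\pi(y\mid h(z))$, define
$$\mathcal R_J(y,z)=p(y\mid z)-\sum_{|k|\le J}\frac{\zeta_k(y)}{k!}\mathrm{He}_k(h(z)).$$
This remainder is bounded in $L^2(\gamma_m\otimes\nu)$. Its Hermite coefficients of order at most $k_0$ are $O(d^{-A})$ in $L^2(\nu)$.

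### A.6 Proof of Theorem 1(i)

Put $S_j=\sum_{|\alpha|=j}\|p_\alpha\|/\alpha!$. The density $p$ is even in each coordinate and invariant under a transitive group of coordinate permutations. A multi-index of order $j$ involves at most $j$ coordinates, so
$$\eta\le\frac1m\sum_{j\ge1}j\,d^{\xi j}\,d^{-j/4}S_j .$$

There are at most $m^{j/2}$ even multi-indices of order $j$. Cauchy–Schwarz and Parseval give $S_j\le C_0m^{j/4}$. For $\xi\le(1-\varepsilon_1)/8$, the terms with $j>k_0$ therefore sum to $O(d^{-\rho/2})$ if $k_0$ is a large constant. This choice of $k_0$ does not depend on $\xi$.

There are $O(m^{k_0})$ multi-indices of order at most $k_0$. Choose $A$ and $J$ large enough that their total contribution through $\mathcal R_J$ is $O(d^{-\rho/2})$. Lemma 3, for the shift, gives
$$\sum_{j=1}^{k_0}d^{-j/4}S_j\le\sum_{0<|k|\le J}\frac{\|\zeta_k\|}{k!}\,\|\Delta\mathrm{He}_k(h)\|+O(d^{-\rho/2})=O(d^{-\rho/2}).$$
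Hence $\eta^{-2}=\Omega(d^{\kappa_\star-2\xi k_0})$. For small $\xi$ this exceeds $n$, and Theorem 2 applies. ∎

### A.7 Proof of Theorem 1(ii)

*The response.* Let $p^\delta$ be the density of $y$ under input variance $1+\delta$, and put $\delta_0=d^{-1/2}$. The density of $\sqrt{1+\delta_0}\,z$ with respect to $\gamma_m$ is
$$\sum_{\beta\in\mathbb N^m}\frac{(\delta_0/2)^{|\beta|}}{\beta!}\,\mathrm{He}_{2\beta}(z).$$
Its component of order $2j$ has squared norm at most $(m/d)^j$. Choosing first $k_0$ and then $A$ and $J$ large, the dilation changes $\mathbb E_z\mathcal R_J$ by $o(d^{-\rho/2})$ in $L^2(\nu)$. Lemma 3 then gives
$$d^{\rho/2}(p^{\delta_0}-p^0)\to Z\quad\text{in }L^2(\nu).$$
Thus $R_d\sim\frac12\|Z\|_{L^1(\nu)}\,d^{-\rho/2}$, which proves $m^2/R_d^2\asymp d^{\kappa_\star}$.

*The mean of $\widehat M$.* Let $T=\operatorname{sign}Z$ and $\Psi(\delta)=\mathbb E_\delta T(y)$, where $\mathbb E_\delta$ refers to input variance $1+\delta$. Differentiating the Gaussian density gives
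$$2(1+\delta)^2\,\Psi'(\delta)=\mathbb E_\delta\big[T(y)\big(\|z\|^2-m(1+\delta)\big)\big].$$
By the sign and permutation symmetries,
$$\mathbb E[T(y)\Lambda_\delta(x)\,xx^\top]=(1+\delta)\Psi(\delta)\,I+\frac{2(1+\delta)^2\Psi'(\delta)}m\,\Pi .$$
Integrating as in (4), we find $\mathbb E\widehat M=aI+\lambda\Pi$ for a scalar $a$, with
$$\lambda=\frac{\sqrt d}m\big(\Psi(\delta_0)-\Psi(0)\big)\asymp d^{(1-\kappa_\star)/2},\qquad\lambda>0 .$$

*Concentration.* For each fixed $q$ and all $\delta\le\delta_0$,
$$\mathbb E\Lambda_\delta^q=\big[(1+\delta)^{q-1}(1-(q-1)\delta)\big]^{-d/2}=O(1).$$
So all moments of $w$ are bounded.

For independent centered symmetric $d\times d$ matrices $Y_i$, the inequality of [21] states
$$\Big(\mathbb E\Big\|\sum_iY_i\Big\|_{\rm op}^2\Big)^{1/2}\le C\sqrt{\log d}\,\Big\|\sum_i\mathbb EY_i^2\Big\|_{\rm op}^{1/2}+C\log d\,\Big(\mathbb E\max_i\|Y_i\|_{\rm op}^2\Big)^{1/2}.$$
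Apply it to the centered summands of $n\widehat M$. Hölder's inequality gives $\|\mathbb EY_i^2\|_{\rm op}=O(d)$ and $\mathbb E\max_i\|Y_i\|_{\rm op}^2=O(d^2n^{2/q})$. Since $\kappa>\kappa_\star\ge1+\varepsilon_1$, a large $q$ yields
$$\mathbb E\|\widehat M-\mathbb E\widehat M\|_{\rm op}=O\Big(\sqrt{\frac{d\log d}n}\Big)=o(\lambda).\tag{10}$$
The Davis–Kahan theorem gives $\|\widehat\Pi-\Pi\|_{\rm op}\to0$ in probability. ∎

### A.8 Proof of Theorem 1(iii)

**The algorithm.** Split the data into three equal parts.

1. Compute $\widehat\Pi$ from the first part. Let the rows of $\widehat W$ be an orthonormal basis of its range, and put $\hat z=\widehat Wx$.
2. From the second part, form the empirical Hermite tensors $\widehat F_N$ of $y$ with respect to $\hat z$, for $N\le\bar sK$. For $1\le j\le\min\{N,K\}$, flatten $\widehat F_N$ into an $m^j\times m^{N-j}$ matrix. Keep the left singular vectors with singular value at least $1/\log\log d$. Each defines a polynomial in the $j$-th chaos of $\hat z$, which we call a *feature*.
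3. On the third part, run least squares over polynomials of degree at most $\log\log\log d$ in the features. Clip the result at $\pm\|g\|_\infty$.

We write $\approx$ when an $L^2(\gamma_d)$ distance tends to zero in probability.

*Step 1: reduction to the true subspace.* The output does not depend on the basis chosen for $\widehat W$, so by (ii) we may assume $\|\widehat W-W\|_{\rm op}\to0$. Equation (6) gives $h(\hat z)\approx h(z)$. Both vectors converge to $G$ in total variation. Approximating $g$ by a bounded Lipschitz function gives $g(h(\hat z))\approx f^\star$.

From now on, $h$ means $h(\hat z)$. Let $F_N$ be the $N$-th chaos component of $g(h)$. The total variance of $\widehat F_N$ is $O(m^N/n)=o(1)$, so $\widehat F_N\approx F_N$. With probability tending to one, there are thus $O((\log\log d)^2)$ features, and the regression space has dimension $d^{o(1)}$. We abort if this fails.

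For a bounded regression function and bounded conditional variance, clipped least squares over a linear space $V$ has expected squared error at most
$$O\Big(\frac{\dim V\,\log n}n\Big)+8\inf_{f\in V}\|f-f^\star\|^2$$
[22, Theorem 11.3]. It remains to show that this infimum tends to zero.

*Step 2: the chaos components of $h$.* Write $h=\sum_{j=1}^Kh^{(j)}$. Arguing along subsequences, we may assume that the coordinates of $h^{(j)}$ have variance tending to $\sigma_j^2$, with $\sum_j\sigma_j^2=1$. Discard the components with $\sigma_j=0$, which are $\approx0$. Put $G_j=h^{(j)}/\sigma_j$.

For a multi-index $\mathbf n=(n_{j,a})$, define
$$H_{\mathbf n}=\prod_{j,a}\mathrm{He}_{n_{j,a}}(G_{j,a}),\qquad\operatorname{wt}(\mathbf n)=\sum_{j,a}j\,n_{j,a}.$$
Each $G_{j,a}$ is a normalized sum over $b_{L-1}$ disjoint blocks of variables. The law of large numbers gives $\langle\nabla G_{j,a},\nabla G_{j',a'}\rangle\approx j\,\mathbf 1\{(j,a)=(j',a')\}$.

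Let $\mathcal L$ be the Ornstein–Uhlenbeck operator that acts as multiplication by $j$ on the $j$-th chaos. The chain rule and the Hermite differential equation give $\mathcal LH_{\mathbf n}\approx\operatorname{wt}(\mathbf n)H_{\mathbf n}$. Since $\mathcal L$ has integer spectrum, $H_{\mathbf n}$ is asymptotically in the chaos of order $\operatorname{wt}(\mathbf n)$.

Let $g_R$ be the degree-$R$ Hermite truncation of $g$. By Lemmas 3 and 4, $\|g(h)-g_R(h)\|\to\|g-g_R\|_{L^2(\gamma_r)}$. Expand $g_R(\sum_j\sigma_jG_j)$ by the Hermite addition formula, and let $R\to\infty$ after $d\to\infty$. This gives
$$F_N\approx\sum_{\operatorname{wt}(\mathbf n)=N}\frac{\sigma^{\mathbf n}}{\mathbf n!}\,\mathbb E[g(G)\mathrm{He}_{\bar{\mathbf n}}(G)]\,H_{\mathbf n},\tag{11}$$
where $\bar{\mathbf n}_a=\sum_jn_{j,a}$ and $\sigma^{\mathbf n}=\prod_{j,a}\sigma_j^{n_{j,a}}$.

*Step 3: the features generate the relevant part of $h$.* Let $P_U$ be the orthogonal projection onto $U$. Fix retained orders $q$ and $j$. For $|\beta|<\bar s$, put $N=q|\beta|+j\le\bar sK$.

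Multiply (11) by $\mathrm{He}_\beta(G_q)$ and project onto the $j$-th chaos. In the product formula, only the terms that fully contract $\mathrm{He}_\beta(G_q)$ have weight $j$. The result is asymptotically
$$\sigma_q^{|\beta|}\sum_{\operatorname{wt}(\mathbf n)=j}\frac{\sigma^{\mathbf n}}{\mathbf n!}\,\mathbb E[g(G)\mathrm{He}_{\bar{\mathbf n}+\beta}(G)]\,H_{\mathbf n}=\sigma_q^{|\beta|}\Big(\langle v_\beta,h^{(j)}\rangle+Q_{\beta,j}\Big).\tag{12}$$
Here $Q_{\beta,j}$ is a fixed polynomial in the $h^{(j')}$ with $j'<j$. It depends only on the $P_Uh^{(j')}$. Indeed, the coefficients of its derivative along any $u\perp U$ are multiples of inner products $\langle u,v_{\beta'}\rangle=0$.

On the other hand, $\mathrm{He}_\beta(G_q)$ is asymptotically in the chaos of order $N-j$. By the product formula, (12) is therefore asymptotically the image of a bounded vector under the flattening of $\widehat F_N$. Discarding singular values below $1/\log\log d$ changes this image by $o(1)$. Hence (12) is asymptotically in the span of the features.

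The vectors $v_\beta$ with $|\beta|<\bar s$ span $U$. By induction on $j$, each coordinate of $P_Uh^{(j)}$ is $\approx$ a polynomial of bounded degree in the features. Products preserve these approximations because all the functions involved are polynomials of bounded degree in $\hat z$.

By the same derivative argument, $g_R(h)$ is a polynomial in $P_Uh$. For every fixed $R$, it is thus asymptotically in the regression space. Letting $R\to\infty$ completes the proof. ∎
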